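\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Short Analysis of Schwarz Preconditioners for a Discontinuous Galerkin Formulation of a Multiscale Elliptic Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the two condition number bounds of Ma, Bj{\o}rstad, Rahman and Xu for additive Schwarz methods with a discontinuous multiscale coarse space. The setting is a piecewise linear weighted interior penalty method on nested quasi-uniform triangulations of a polygon. The penalty is sufficiently large, the coefficient $\alpha\ge1$ is constant on each fine triangle, and the subdomains are unions of coarse triangles, extended in the overlapping case by layers of controlled width and bounded multiplicity. Both bounds follow from one estimate, which compares a discrete function with a coarse piecewise constant along line segments. The proof also sharpens them. The nonoverlapping bound needs no coarse space indicator, and the overlap term of the other bound loses its factor $\max(\gamma(1),\beta(1))$.
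\end{abstract}

\section{Introduction}

When the conductivity $\alpha$ of a medium varies strongly inside the coarse elements, the convergence of a two level Schwarz method depends on how the subdomains and the coarse space fit $\alpha$. For conforming elements, Graham, Lechner and Scheichl \cite{GLS} measured this fit by a partition indicator $\pi(\alpha)$ and a coarse space indicator $\gamma(\alpha)$. For discontinuous Galerkin (DG) methods, the two level theory goes back to Feng and Karakashian \cite{FK}. Dryja and Sarkis \cite{DS} treated highly varying coefficients with a piecewise constant coarse space.

Ma, Bj{\o}rstad, Rahman and Xu \cite{MBRX} carried the approach of \cite{GLS} over to the weighted DG method of \cite{CYZ}, with a third indicator $\beta(\alpha)$ for the jumps of the coarse basis. Their main results, Theorems 3.1 and 3.2 of \cite{MBRX}, bound the condition number of the nonoverlapping method by a multiple of
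\begin{equation}\label{old1}
\eta W\gamma(1)\frac Hh+\max\big(\gamma(\alpha),\eta\beta(\alpha)\big),
\end{equation}
and that of the overlapping method by a multiple of
\begin{equation}\label{old2}
\pi(\alpha)\max\big(\gamma(1),\beta(1)\big)\max_i\frac{H_i}{\delta_i}+\max\big(\gamma(\alpha),\eta\beta(\alpha)\big).
\end{equation}
Here $h$ and $H$ are the mesh sizes, $H_i$ and $\delta_i$ are the subdomain diameters and overlaps, $\eta$ is the penalty, and $W$ is the largest harmonic average of $\alpha$ across an interior coarse edge. Their proof rests on a quasi-interpolant built from patch averages, and on broken Poincar\'e, trace and boundary layer inequalities quoted from \cite{FK}. The nonoverlapping case also needs a term by term study of an interface form.

We know of no other proof of these two bounds. Related later work uses spectral coarse spaces \cite{EMR,FLS}, bounds in terms of the contrast within subdomains \cite{AHPS}, or quasi-monotone coefficients that are constant on subdomains \cite{CH}.

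In this paper we replace the tools just listed by one approximation result, Lemma \ref{lem:key}, which we prove from the classical trace inequality on a triangle. We work on nested quasi-uniform planar meshes, with $\alpha\geq1$, $\eta\ge\eta_0$ and subdomains made of coarse triangles. For the nonoverlapping method we obtain the bound
\begin{equation}\label{new1}
\eta W\frac Hh .
\end{equation}
For the overlapping method, under the geometric Assumption \ref{asm}, we obtain
\begin{equation}\label{new2}
1+\pi(\alpha)\frac H\delta+\gamma(\alpha)+\eta\beta^I(\alpha),\qquad \delta=\min_i\delta_i,
\end{equation}
where $\beta^I\le\beta$ involves only interior coarse edges. These bounds imply \eqref{old1} and \eqref{old2}.

Two observations shorten the argument. First, the coarse space contains the piecewise constants, so the nonoverlapping proof need not use the multiscale basis. Second, a function supported in one coarse triangle belongs to a local space. We may therefore truncate the coarse component inside each triangle, after which a pointwise bound replaces all its unweighted energy estimates.

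The individual devices are known. Splitting off a piecewise constant follows \cite{FK,DS}. Comparing a DG function with a continuous one through its vertex values is the technique of \cite{Br,KP}, and conforming approximation is used in Schwarz theory in \cite{Sm,AHS,CH}. Averaging over a boundary edge to keep zero boundary values comes from \cite{SZ}. The partition of unity step is that of \cite{DW,GLS}, and truncation is a classical tool for maximum principles. Our contribution is the way they are combined.

Section 2 fixes the discretization. Section 3 defines the methods, proves \eqref{new1} and \eqref{new2}, and recovers the bounds of \cite{MBRX}. Section 4 concludes.

\section{Problem Setting}

Let $\Omega\subset\mathbb R^2$ be a polygon, and consider $-\nabla\cdot(\alpha\nabla u)=f$ with Dirichlet boundary conditions. Let $\mathcal T_H$ and its refinement $\mathcal T_h$ be conforming, shape regular, quasi-uniform triangulations, with largest diameters $H$ and $h$. We write $K$ and $F$ for coarse triangles and edges, $\tau$ and $e$ for fine ones, and $h_e=|e|$. The space $V^h$ consists of all functions that are linear on each $\tau$.

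The coefficient $\alpha$ is constant on each $\tau$, and $\alpha\ge1$. This is a normalization, since multiplying $\alpha$ by a constant does not change the Schwarz operators. It is implicit in \cite{MBRX}, where unweighted norms are bounded by weighted ones.

We write $A\lesssim B$ if $A\le CB$, and $A\approx B$ if also $B\lesssim A$. The constant $C$ depends only on the shape regularity and quasi-uniformity of the meshes and, for the overlapping method, on the constants in Assumption \ref{asm}. We denote the $L^2$ and maximum norms on $D$ by $\|\cdot\|_{0,D}$ and $\|\cdot\|_{\infty,D}$, and put $|v|_{1,\alpha,D}^2=\int_D\alpha|\nabla v|^2$, omitting $\alpha$ when the weight is $1$. If $v$ is linear on a triangle $S$ of either mesh and $E$ is a side of $S$, scaling gives
\begin{equation}\label{scale}
|v|_{1,S}^2\approx\sum_{p,q\in S}|v(p)-v(q)|^2,\quad
\frac{\|v\|_{0,S}^2}{|S|}\approx\sum_{p\in S}v(p)^2,\quad
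\frac{\|v\|_{0,E}^2}{|E|}\approx\sum_{p\in E}v(p)^2,
\end{equation}
with sums over vertices.

On an edge $e$ shared by $\tau_+$ and $\tau_-$, with outward normals $\mathbf n_\pm$, set
\[
W_e=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-},\qquad
[v]=v_+\mathbf n_++v_-\mathbf n_-,\qquad
\{\alpha\nabla v\}=\frac{W_e}2(\nabla v_++\nabla v_-).
\]
The last expression is the average of $\alpha\nabla v$ with weights $\alpha_\mp/(\alpha_++\alpha_-)$. On a boundary edge set $W_e=\alpha$, $[v]=v\mathbf n$ and $\{\alpha\nabla v\}=\alpha\nabla v$. The DG form and the energy norm are
\begin{align*}
a_h(u,v)&=\sum_\tau\int_\tau\alpha\nabla u\cdot\nabla v
+\sum_e\int_e\Big(\eta\frac{W_e}{h_e}[u]\cdot[v]-\{\alpha\nabla u\}\cdot[v]-\{\alpha\nabla v\}\cdot[u]\Big),\\
\|v\|_a^2&=\sum_\tau|v|_{1,\alpha,\tau}^2+\eta\sum_e\frac{W_e}{h_e}\|[v]\|_{0,e}^2 .
\end{align*}

\begin{lem}\label{lem:equiv}
There is $\eta_0\ge1$, depending only on the shape regularity, such that $a_h(v,v)\approx\|v\|_a^2$ for all $v\in V^h$ and $\eta\ge\eta_0$.
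\end{lem}
\begin{proof}
Since $W_e\le2\alpha_\pm$ and $\nabla v$ is constant on each $\tau$, we have $h_eW_e^{-1}\|\{\alpha\nabla v\}\|_{0,e}^2\lesssim\sum_{\tau\supset e}|v|_{1,\alpha,\tau}^2$. The Cauchy--Schwarz inequality then gives $\big|a_h(v,v)-\|v\|_a^2\big|\lesssim\eta^{-1/2}\|v\|_a^2$.
\end{proof}

We assume $\eta\ge\eta_0$ throughout. For a fixed smaller $\eta>0$ at which $a_h$ is still coercive, the same proofs apply, with constants that also depend on $\eta$ and the coercivity constant.

\section{The Schwarz methods}

Partition $\Omega$ into open subdomains $\Omega_1,\dots,\Omega_N$, each a union of coarse triangles. For the overlapping method, enlarge each $\Omega_i$ to a union $\Omega_i'$ of fine triangles. Let $B_i=\Omega_i$ or $B_i=\Omega_i'$, according to the method, and let $V_i$ be the space of functions in $V^h$ that vanish outside $\overline{B_i}$.

The coarse space $V_0$ is spanned by functions $\phi_{p,K}$, one for each vertex $p$ of each $K$. Each is continuous and piecewise linear on $K$, and is extended by zero. We use only the following properties:
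\begin{equation}\label{basis}
\sum_{p\in K}\phi_{p,K}=1\ \text{ in }K,\qquad
\phi_{p,K}\ge0\ \text{ on }\partial K,\qquad
\phi_{p,K}=0\ \text{ on the side opposite }p.
\end{equation}
The multiscale basis of \cite{MBRX} has these properties. It consists of the discrete $\alpha$-harmonic extensions of boundary data satisfying \eqref{basis} on $\partial K$, and the harmonic extension of $1$ is $1$.

Let $T_i$ be the $a_h$-orthogonal projection of $V^h$ onto $V_i$. The preconditioned operator is $T=T_0+\dots+T_N$, and $\kappa(T)$ is the ratio of its extreme eigenvalues.

\subsection{\rm Analysis}

The indicators of \cite{GLS,MBRX} for the coarse space are
\[
\gamma(\alpha)=\max_{K,p}|\phi_{p,K}|_{1,\alpha,K}^2,\qquad
\beta^I(\alpha)=\max_{F,p}\sum_{e\subset F}\frac{W_e}{h_e}\|\phi_{p,K}-\phi_{p,K'}\|_{0,e}^2 .
\]
The second maximum runs over interior edges $F=\partial K\cap\partial K'$ and their endpoints $p$. We also put $W=\max W_e\ge1$, taken over the fine edges contained in interior coarse edges ($W=1$ if there are none).

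We begin with the standard reduction to a stable splitting \cite{TW}. It uses that each point lies in a bounded number of the sets $\overline{B_i}$. Without overlap this follows from shape regularity, and with overlap it is part of Assumption \ref{asm}.

\begin{lem}\label{lem:schwarz}
If every $u\in V^h$ can be written as
\begin{equation}\label{split}
u=\sum_{i=0}^Nu_i,\qquad u_i\in V_i,\qquad \sum_{i=0}^N\|u_i\|_a^2\lesssim\lambda\|u\|_a^2,
\end{equation}
then $\kappa(T)\lesssim\lambda$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:equiv}, $a_h(Tu,u)\approx\sum_i\|T_iu\|_a^2$. Hence
\[
a_h(u,u)=\sum_ia_h(T_iu,u_i)\lesssim a_h(Tu,u)^{1/2}\big(\lambda\,a_h(u,u)\big)^{1/2},
\]
so the eigenvalues of $T$ are $\gtrsim\lambda^{-1}$. Only boundedly many $T_iu$ contribute on any fine triangle or edge. Thus $a_h(Tu,Tu)\lesssim\sum_i\|T_iu\|_a^2\lesssim a_h(Tu,u)$, so the eigenvalues are $\lesssim1$.
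\end{proof}

The next lemma will be applied once on each mesh. Let
\[
J_h(v)=\sum_e|e|^{-1}\|[v]\|_{0,e}^2,\qquad J_H(v)=\sum_F|F|^{-1}\|[v]\|_{0,F}^2,
\]
with boundary edges included. Since $\eta W_e\ge1$, we have $J_h(v)\le\|v\|_a^2$.

\begin{lem}\label{lem:vertex}
Let $\ell\in\{h,H\}$, and let $v$ be linear on each $S\in\mathcal T_\ell$. There are numbers $c_p$, one for each vertex of $\mathcal T_\ell$ and zero on $\partial\Omega$, such that
\[
\sum_Sm_S^2\lesssim J_\ell(v),\qquad\text{where }\ m_S=\max_{p\in S}\big|v|_S(p)-c_p\big|.
\]
\end{lem}
\begin{proof}
At an interior vertex $p$, let $c_p$ be the value of $v$ at $p$ in any one adjacent triangle. Walk around $p$ from $S$ to that triangle, or out of $\Omega$ if $p\in\partial\Omega$. This shows that $|v|_S(p)-c_p|$ is at most the sum of $|[v](p)|$ over the edges at $p$. The number of these edges is bounded. Now square, sum and use \eqref{scale}.
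\end{proof}

We need one classical inequality. If $g\in H^1(K)$ has mean zero on a side of $K$, then
\begin{equation}\label{trace}
\|g\|_{0,\sigma}^2\lesssim H|g|_{1,K}^2\qquad\text{for every line segment }\sigma\subset\overline K.
\end{equation}
Indeed, on the reference triangle, the Poincar\'e--Friedrichs inequality and the extension theorem give an extension $G$ of $g$ with $\|G\|_{H^1(\mathbb R^2)}\lesssim|g|_1$. The integral of $G^2$ over any line is at most $\int_{\mathbb R^2}|\nabla(G^2)|\le\|G\|_{H^1(\mathbb R^2)}^2$. Scaling yields \eqref{trace}.

This suggests the norm
\[
\|v\|_*^2=\frac1H\sum_K\ \sup_{\sigma\subset\overline K}\ \int_\sigma\big|v|_K\big|^2\,ds ,
\]
where $\sigma$ ranges over segments. Along a fine edge inside $K$ we take the larger of the two values of $|v|$.

\begin{lem}\label{lem:key}
For each $u\in V^h$ there is a function $\bar u$, equal to a constant $\bar u_K$ on each $K$ and vanishing on the boundary edges of $\Omega$, such that
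\[
\|u-\bar u\|_*^2+J_H(\bar u)\lesssim\|u\|_a^2 .
\]
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:vertex} to $u$ on $\mathcal T_h$, and let $g\in H_0^1(\Omega)$ be the continuous piecewise linear function with nodal values $c_p$. Then $\|u-g\|_{\infty,\tau}=m_\tau$. By \eqref{scale}, and because a segment meets $\tau$ in length at most $h\le H$,
\[
|g|_{1,\Omega}^2+\|u-g\|_*^2\lesssim\sum_\tau\big(|u|_{1,\tau}^2+m_\tau^2\big)\lesssim\|u\|_a^2 .
\]
Let $\bar u_K$ be the mean of $g$ over one side of $K$, chosen on $\partial\Omega$ whenever possible. Then $\bar u$ vanishes on the boundary edges, and \eqref{trace} gives $\|g-\bar u\|_*\lesssim|g|_{1,\Omega}$. Finally, $g$ has no jumps, so $J_H(\bar u)=J_H(\bar u-g)\lesssim\|\bar u-g\|_*^2$.
\end{proof}

Only unweighted norms of $g$ occur here. This is why no monotonicity of $\alpha$ is needed.

\subsubsection{\rm Nonoverlapping additive Schwarz method}

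\begin{thm}\label{thm:non}
In the setting above, with $B_i=\Omega_i$, the splitting \eqref{split} holds with $\lambda=\eta WH/h$. Consequently $\kappa(T)\lesssim\eta WH/h$.
\end{thm}
\begin{proof}
Take $u_0=\bar u$, which lies in $V_0$ by \eqref{basis}. Put $z=u-\bar u$ and $u_i=\mathbf 1_{\Omega_i}z$. The energy of $\bar u$ comes only from its jumps across interior coarse edges, so
\[
\|\bar u\|_a^2\lesssim\eta W\frac HhJ_H(\bar u).
\]
The terms of $\sum_{i\ge1}\|u_i\|_a^2$ agree with those of $\|z\|_a^2$, except that $|[z]|^2$ becomes $z_+^2+z_-^2$ on the subdomain interfaces. These interfaces consist of interior coarse edges, so
\[
\sum_{i\ge1}\|u_i\|_a^2\lesssim\|z\|_a^2+\frac{\eta W}h\sum_K\big\|z|_K\big\|_{0,\partial K}^2
\lesssim\|u\|_a^2+\|\bar u\|_a^2+\eta W\frac Hh\|z\|_*^2 .
\]
Lemmas \ref{lem:key} and \ref{lem:schwarz} finish the proof.
\end{proof}

\subsubsection{\rm Overlapping additive Schwarz method}

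Let $d(x)$ be the distance from $x$ to the union of the coarse edges. Let $\delta_i>0$ be the overlap parameters, and $\delta=\min_i\delta_i$.

\begin{asm}\label{asm}
Each point lies in a bounded number of the sets $\overline{\Omega_i'}$, and $d(x)\lesssim\delta_i$ for $x\in\Omega_i'\setminus\Omega_i$.
\end{asm}

The second condition holds whenever $\Omega_i'$ arises from $\Omega_i$ by adding a layer of width $O(\delta_i)$. Remark \ref{rem:overlap} checks it for the convention of \cite{MBRX}.

By a partition of unity we mean Lipschitz functions $0\le\chi_i\le1$ on $\overline\Omega$ with $\sum_i\chi_i=1$ and $\chi_i=0$ outside $\overline{\Omega_i'}$. The partition indicator of \cite{GLS} is
\[
\pi(\alpha)=\inf_\chi\pi_\chi,\qquad \pi_\chi=\max_i\delta_i^2\big\|\alpha|\nabla\chi_i|^2\big\|_{\infty,\Omega}.
\]

\begin{thm}\label{thm:over}
In the setting above, with $B_i=\Omega_i'$ and under Assumption \ref{asm}, the splitting \eqref{split} holds with
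\[
\lambda=1+\pi(\alpha)\frac H\delta+\gamma(\alpha)+\eta\beta^I(\alpha).
\]
Consequently $\kappa(T)\lesssim\lambda$.
\end{thm}
\begin{proof}
\emph{The coarse component.} Apply Lemma \ref{lem:vertex} to $\bar u$ on $\mathcal T_H$. By Lemma \ref{lem:key}, the numbers $m_K=\max_{p\in K}|c_p-\bar u_K|$ satisfy $\sum_Km_K^2\lesssim\|u\|_a^2$. Define $u_0\in V_0$ on each $K$ by
\[
u_0=\sum_{p\in K}c_p\phi_{p,K}=\bar u_K+\sum_{p\in K}(c_p-\bar u_K)\phi_{p,K}.
\]
Then $|u_0|_{1,\alpha,K}^2\le9\gamma(\alpha)m_K^2$, and $u_0=0$ on the boundary edges. On an edge $\partial K\cap\partial K'$ with endpoints $p$ and $q$, \eqref{basis} gives
\[
u_0|_K-u_0|_{K'}=(c_p-c_q)(\phi_{p,K}-\phi_{p,K'}),\qquad |c_p-c_q|\le2m_K .
\]
Therefore
\begin{equation}\label{coarse}
\|u_0\|_a^2\lesssim\big(\gamma(\alpha)+\eta\beta^I(\alpha)\big)\|u\|_a^2 .
\end{equation}

\emph{Truncation.} On each $K$, replace every fine nodal value of $u_0$ by the nearest point of $[\bar u_K-m_K,\bar u_K+m_K]$. Call the resulting function $v\in V^h$. On $\partial K$, the function $u_0$ is a convex combination of the $c_p$, so $v=u_0$ there. Thus $v$ and $u_0$ have the same jumps. Truncation does not increase differences of nodal values, so \eqref{scale} gives $\|v\|_a\lesssim\|u_0\|_a$. Moreover $|v-\bar u|\le m_K$ on $K$, so $\|v-\bar u\|_*^2\le\sum_Km_K^2$. With Lemma \ref{lem:key}, the functions $b=v-u_0$ and $w=u-v$ therefore satisfy
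\begin{equation}\label{trunc}
\|b\|_a+\|w\|_a\lesssim\|u\|_a+\|u_0\|_a,\qquad \|w\|_*\lesssim\|u\|_a .
\end{equation}

\emph{The local components.} Choose $\chi$ with $\pi_\chi\le\pi(\alpha)+\delta/H$. Let $I_h$ be nodal interpolation on each fine triangle, and put
\[
u_i=\mathbf 1_{\Omega_i}b+I_h(\chi_iw)\in V_i,\qquad 1\le i\le N.
\]
Then $\sum_{i\ge0}u_i=u_0+b+w=u$. As $b$ vanishes on all coarse edges, $\sum_i\|\mathbf 1_{\Omega_i}b\|_a^2=\|b\|_a^2$.

At the endpoints of a fine edge, $[I_h(\chi_iw)]=\chi_i[w]$. At two vertices $p,q$ of $\tau$,
\[
(\chi_iw)(p)-(\chi_iw)(q)=\chi_i(p)\big(w(p)-w(q)\big)+\big(\chi_i(p)-\chi_i(q)\big)w(q).
\]
Hence \eqref{scale} and the bounded overlap give
\begin{equation}\label{leib}
\sum_i\|I_h(\chi_iw)\|_a^2\lesssim\|w\|_a^2+\sum_\tau\sum_i\alpha|_\tau\,\|\nabla\chi_i\|_{\infty,\tau}^2\,\|w\|_{0,\tau}^2 .
\end{equation}
Let $x\in\tau\subset\Omega_k$. If $i\ne k$ and $\chi_i\not\equiv0$ on $\tau$, then $\tau\subset\Omega_i'\setminus\Omega_i$, so $\delta+d(x)\lesssim\delta_i$. There are boundedly many such $i$, and $\nabla\chi_k=-\sum_{i\ne k}\nabla\chi_i$. It follows that
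\[
\sum_i\alpha|_\tau\,\|\nabla\chi_i\|_{\infty,\tau}^2\lesssim\frac{\pi_\chi}{(\delta+d(x))^2}.
\]
In each $K$, we have $|\nabla d|=1$ almost everywhere, and each level set of $d$ consists of at most three segments. Integrating over these level sets, we bound the last term of \eqref{leib} by a multiple of
\[
\pi_\chi\int_\Omega\frac{w^2}{(\delta+d)^2}\,dx
\le3\pi_\chi H\|w\|_*^2\int_0^\infty\frac{dt}{(\delta+t)^2}
=3\pi_\chi\frac H\delta\|w\|_*^2 .
\]
Together with \eqref{coarse} and \eqref{trunc}, this proves \eqref{split}. Lemma \ref{lem:schwarz} gives the bound for $\kappa(T)$.
\end{proof}

\subsection{\rm Comparison with the earlier bounds}

In \cite{MBRX}, $\beta=\max(\beta^I,\beta^B)$, where $\beta^B(\alpha)$ is the maximum of $\sum_{e\subset F}W_eh_e^{-1}\|\phi_{p,K}\|_{0,e}^2$ over boundary edges $F\subset\partial K$ and their endpoints $p$. The quantities $\gamma(1)$ and $\beta(1)$ are the indicators with weight $1$.

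Each $\phi_{p,K}$ vanishes on a side of $K$. So for any side $F$, \eqref{basis} and \eqref{trace} give
\[
|F|=\Big\|\sum_{p\in K}\phi_{p,K}\Big\|_{0,F}^2\lesssim H\gamma(1).
\]
Thus $1\lesssim\gamma(1)\le\gamma(\alpha)$. Also $H\lesssim H_i$, because $\Omega_i$ contains a coarse triangle. It follows that \eqref{new1} is $\lesssim$ \eqref{old1} and \eqref{new2} is $\lesssim$ \eqref{old2}. By Lemma \ref{lem:equiv}, we recover Theorems 3.1 and 3.2 of \cite{MBRX}, including their stable splittings in the form $a_h$.

The factor removed from the overlap term is large. On a boundary edge with endpoints $p$ and $q$ we have $\phi_{p,K}^2+\phi_{q,K}^2\ge\frac12$, so $\beta(1)\ge\beta^B(1)\gtrsim H/h$.

\begin{rem}\label{rem:overlap}
In \cite{MBRX}, the part of $\Omega_i'$ shared with other subdomains lies within $\delta_i$ of $\partial\Omega_i'$, and the number of neighbours is treated as a constant. A boundary layer inequality is then applied on $\Omega_i'$. It is stated for convex domains of diameter $O(H)$, with the comment that convexity is not needed. The second condition of Assumption \ref{asm} holds under this convention in each of the following cases.

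(a) The $\delta_i$ of intersecting subdomains are comparable, and the shapes are arbitrary. Indeed, for $x\in\Omega_i'\cap\Omega_k$ with $k\neq i$, we have $d(x)\le\dist(x,\partial\Omega_k')\le\delta_k\lesssim\delta_i$.

(b) The $\delta_i$ are arbitrary, and the $\Omega_i'$ are shape regular. By this we mean that there is a fixed $c>0$ such that, for $x\in\Omega_i'$ and $0<r\le\operatorname{diam}\Omega_i'$, some $y\in\Omega_i'$ has $|x-y|\le r$ and $\dist(y,\partial\Omega_i')\ge cr$. This covers convex subdomains of diameter $O(H)$ and uniformly Lipschitz ones. Take $r=2\delta_i/c$. If $r\le\operatorname{diam}\Omega_i'$, then $y$ is not shared, so $y\in\overline{\Omega_i}$ and $\dist(x,\Omega_i)\le r$. Otherwise the last inequality is trivial. For $x\notin\Omega_i$ we conclude that $d(x)\le\dist(x,\Omega_i)\lesssim\delta_i$.
\end{rem}

\section{Conclusions}

Both condition number bounds of \cite{MBRX} follow, in a sharper form, from the approximation of a DG function by coarse piecewise constants in Lemma \ref{lem:key}. The multiscale basis plays no role in the nonoverlapping bound. In the overlapping bound it enters only through $\gamma(\alpha)$ and $\beta^I(\alpha)$. Estimating these indicators for particular media is a separate question, studied in \cite{GLS} and in Sections 3.2 and 3.3 of \cite{MBRX}, which we have not revisited.

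\end{document}
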